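# Sharing Strategies across Paths: A Decidability Border for Strategic Hyperproperties

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic HyperATL$^*_S$ compares the outcomes of several strategic interactions and can require agents to play the same strategy. Its model-checking problem is decidable, but each strategy is confined to one path. We determine when strategies can also be shared *between* paths. For prenex formulas with a fixed quantifier prefix and a fixed binding of strategies to paths, model checking on concurrent game structures is decidable if and only if no two paths overlap in the prefix. If, in addition, each path uses at most two consecutive quantifier blocks, the known $2m$-EXPTIME bound for $m$ paths still holds. We then also fix which paths may be compared temporally, and give a graph criterion that guarantees decidability. It covers HyperATL$^*_S$, its extension HyperSL[SPE], and Boolean-goal strategy logic. The criterion is also necessary when atomic propositions may refer to actions.

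## 1 Introduction

Many requirements on a multi-agent system compare several executions. For instance, one coalition should reach a target sooner than another. Beutner and Finkbeiner (2024a) introduced HyperATL$^*_S$ to state such *strategic hyperproperties* together with constraints that force agents to share a strategy. Their main theorem eliminates one strategic path quantifier at doubly exponential cost, so formulas with $m$ paths can be checked in $2m$-EXPTIME. They later obtained the same bound for HyperSL[SPE], where each path has an arbitrary quantifier prefix of its own (Beutner and Finkbeiner 2024b).

**Sharing across Paths.** Both algorithms discard a strategy as soon as its path has been constructed. Accordingly, neither logic allows one strategy to be used on two paths. This rules out a natural way of comparing strategies, which is to run them against the same opponent.

**Example 1.** A controller has a *dominant* strategy for reaching a target $t$ quickly if
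$$\exists x.\,\forall y,z.\;(\neg t_{\pi'})\,\mathsf W\,t_\pi,\qquad \pi=(x,y),\quad \pi'=(z,y).$$
Here $\mathsf W$ is weak until, and each pair lists the strategies of the controller and the environment. No alternative $z$ is faster than $x$ against the same environment $y$.

**Model Checking.** Unlimited sharing makes model checking undecidable. We locate the border in terms of the interval of quantifier blocks that each path spans. A formula is *sequential* if, for any two paths, the last block of one is no later than the first block of the other.

1. We extend the elimination theorem for HyperATL$^*_S$, with the same number of exponentials, to all sequential formulas whose paths each span at most two blocks (Theorem 1). This includes Example 1.
2. For a fixed prefix and fixed bindings, model checking with arbitrary LTL bodies is decidable exactly in the sequential case (Theorem 2).

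**Restricted Comparisons.** Often only some paths are compared temporally, and the results are combined by Boolean connectives. We define *tame* formulas by a condition on the graph that connects strategies, paths, and comparisons. Tame formulas may overlap and share strategies extensively, and their model-checking problem is decidable. Every pattern that is not tame is undecidable on game structures whose propositions may refer to actions (Theorem 3). This last lower bound is the only result that needs such propositions.

**Supplementary Material.** Theorem 1 is proved in Section 5, and Theorems 2 and 3 in the appendices.

## 2 Related Work

HyperATL$^*$ (Beutner and Finkbeiner 2023) and HyperATL$^*_S$ extend ATL$^*$ (Alur, Henzinger, and Kupferman 2002) with path variables. Strategy logic (Chatterjee, Henzinger, and Piterman 2010; Mogavero et al. 2014) can reuse strategies freely but cannot compare paths temporally. HyperSL can do both and is undecidable (Beutner and Finkbeiner 2024b). Our formulas are its prenex formulas, and its fragment HyperSL[SPE] is the closest earlier decidability result. Beutner and Finkbeiner argue that this fragment is the largest decidable one defined by quantification structure alone. Theorem 2 identifies the largest such prenex fragment, which is syntactically larger. HyperSL also translates into strategy logic with imperfect information (Beutner and Finkbeiner 2025). That translation gives different paths incomparable observations, so the theorem for hierarchical instances (Berthon et al. 2021) does not apply to it.

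Nash equilibria with automaton-defined preferences between plays have been studied on turn-based graphs, where non-cooperative rational synthesis is undecidable (Bruyère, Grandmont, and Raskin 2025; Bruyère et al. 2026). Those works treat particular solution concepts, whereas we classify quantifier patterns.

Several of our tools are classical. Turning a tree automaton into an alternating word automaton is a case of narrowing (Kupferman and Vardi 2001). The contrast between synchronously comparing quantified paths, which is decidable, and doing so in the presence of quantified tree labelings, which is not, goes back to Thomas (1992). One of our two tiling reductions is the familiar obstruction from distributed synthesis (Pnueli and Rosner 1990; Finkbeiner and Schewe 2005). The other is related to the undecidability of synthesis from hyperproperties with a quantifier alternation (Finkbeiner et al. 2018, 2020). Our contribution is to characterize the patterns in which these obstructions can be realized and to decide all others.

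## 3 Preliminaries

Let $\mathit{Agts}$ be a finite, non-empty set of agents. A *concurrent game structure* (CGS) is a tuple $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$. It has finite sets $S$ of states and $\mathbb A$ of actions, an initial state $s_0$, an explicitly given transition function $\kappa:S\times\mathbb A^{\mathit{Agts}}\to S$, and a labeling $L:S\to2^{AP}$. In an *action-labeled* CGS, the labeling has the more general type $S\times\mathbb A^{\mathit{Agts}}\to 2^{AP}$. In both models a *strategy* is a function $S^+\to\mathbb A$, and $\mathbb A$ and $AP$ are part of the input.

**Automata.** We write APA, NBA, and DPA for alternating parity, nondeterministic Büchi, and deterministic parity word automata. A tuple of infinite words is read as one word of tuples. We use the following effective results.

- LTL translates to APAs of linear size, and Boolean operations on APAs have linear cost (Vardi 1995).
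- An APA with $n$ states has an equivalent NBA with $2^{n^{O(1)}}$ states (Muller and Schupp 1995).
- An NBA with $n$ states has an equivalent DPA with $2^{O(n\log n)}$ states and $O(n)$ colors (Piterman 2007).
- Parity games with $n$ vertices and $c$ colors are solvable in time $n^{O(c)}$ (Zielonka 1998).
- Monadic second-order logic (MSO) on the full $k$-ary tree is decidable and equivalent to nondeterministic parity tree automata. On words it defines exactly the $\omega$-regular languages (Rabin 1969; Thomas 1997).

## 4 Strategy Sharing across Paths

**Syntax.** We separate the shape of a formula from its temporal content.

**Definition 1.** A *pattern* consists of

- a prefix $Q_1X_1\ldots Q_dX_d$, where the $Q_l\in\{\exists,\forall\}$ alternate and the blocks $X_l$ are disjoint, finite, non-empty sets of strategy variables with union $X$;
- a set $V$ of *paths*, which are functions $\pi:\mathit{Agts}\to X$, such that every variable lies in the image $\mathit{var}(\pi)$ of some path;
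- a set of *goals*, which are non-empty subsets of $V$ that together cover $V$.

A formula of this pattern has the form $Q_1X_1\ldots Q_dX_d.\,\Psi$. Its body $\Psi$ is a Boolean combination of LTL formulas over atoms $a_\pi$, with $a\in AP$, where each LTL formula mentions only paths from one goal. The pattern is *unrestricted* if $V$ is its only goal.

**Semantics.** A *run* of $\pi$ is a word $r\in(S\times\mathbb A^{\mathit{Agts}})^\omega$ that starts in $s_0$, moves according to $\kappa$, and gives equal actions to agents that $\pi$ binds to the same variable. A strategy for $x\in\mathit{var}(\pi)$ *follows* $r$ if, after every prefix of the state sequence of $r$, it prescribes the action that $r$ gives to $x$.

Quantifiers range over strategies. The *play* of $\pi$ is the unique run of $\pi$ followed by the strategies of all variables in $\mathit{var}(\pi)$. The body is evaluated synchronously on the plays, with $a_\pi$ read from $L$.

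We write $\mathrm{MC}(P)$ for the problem of deciding whether a given structure satisfies a given formula of pattern $P$. We omit nested closed formulas, since they can be evaluated from every state and replaced by fresh propositions.

A variable in $X_l$ has *level* $l$. Let $\mathit{first}(\pi)$ and $\mathit{last}(\pi)$ be the least and greatest level in $\mathit{var}(\pi)$.

**Definition 2.** Distinct paths $\pi,\pi'$ *overlap* if $\mathit{first}(\pi)<\mathit{last}(\pi')$ and $\mathit{first}(\pi')<\mathit{last}(\pi)$. A pattern is *sequential* if no two paths overlap. It is *narrow* if $\mathit{last}(\pi)\le\mathit{first}(\pi)+1$ for all $\pi$.

**Relation to HyperATL$^*_S$.** A quantifier $\langle\!\langle A\rangle\!\rangle_\xi\,\pi$ chooses strategies for the coalition $A$ existentially and then for the other agents universally. Agents related by $\xi$, which must be on the same side, receive the same strategy. The quantifier $[\![A]\!]_\xi\,\pi$ is its dual.

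Introduce a fresh variable for each class of the equivalence generated by $\xi$, and merge adjacent blocks with the same quantifier. A prefix of $m$ such quantifiers becomes a narrow sequential pattern with $m$ paths. In HyperSL[SPE], the prefix is a concatenation of one private prefix per path, so its patterns are sequential too. In both cases no variable occurs on two paths. Example 1 is narrow and sequential, and uses $y$ on both paths.

## 5 Model Checking

### 5.1 Eliminating Paths That Share Strategies

Fix a possibly action-labeled CGS and a narrow sequential formula $\varphi$. Sorting the paths lexicographically by $(\mathit{first},\mathit{last})$ gives an order $\pi_1,\ldots,\pi_m$ with $\mathit{last}(\pi_i)\le\mathit{first}(\pi_{i+1})$.

A shared strategy cannot be forgotten once one of its paths is fixed. We therefore keep the commitments it has made on that path. Runs $r_1,\ldots,r_i$ of $\pi_1,\ldots,\pi_i$ are *consistent* if any two give the same action to each common variable after each common state prefix. Equivalently, every variable has a strategy that follows all those runs whose paths use it.

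For consistent runs, let $\Phi_i(r_1,\ldots,r_i)$ be the truth value of $\varphi$ when every variable ranges only over such strategies. Thus $\Phi_0$ is the truth value of $\varphi$, and $\Phi_m$ is that of the body. An APA *represents* $\Phi_i$ if it agrees with $\Phi_i$ on all consistent tuples.

**Theorem 1.** *Let $\varphi$ be narrow and sequential with $m$ paths. From an APA with $n$ states that represents $\Phi_i$, one can construct an APA that represents $\Phi_{i-1}$ and has $2^{2^{p}}$ states and $2^p$ colors, where $p$ is polynomial in $n+m+|S|$. For fixed $m$, model checking of such formulas is in $2m$-EXPTIME.*

*Proof.* Let $l=\mathit{last}(\pi_i)$. By complementation we may assume $Q_l=\forall$. Let $Y$ be the possibly empty set of variables of $\pi_i$ of level $l-1$. For strategies $f$ for $Y$, let $\mathit{Out}(f)$ be the set of runs of $\pi_i$ that $f$ follows. Fix a consistent tuple $\bar r=(r_1,\ldots,r_{i-1})$.

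No variable of level below $l$ occurs on a path after $\pi_i$, and only those in $Y$ occur on $\pi_i$. Suppose $f$ follows $\bar r$. Choosing level-$l$ strategies that follow $\bar r$ amounts to first choosing a play $r\in\mathit{Out}(f)$ consistent with $\bar r$, and then choosing level-$l$ strategies that follow $(\bar r,r)$. Hence $\Phi_{i-1}(\bar r)$ holds iff
$$\exists f\text{ following }\bar r.\;\;\forall r\in\mathit{Out}(f)\text{ consistent with }\bar r.\;\;\Phi_i(\bar r,r).\tag{1}$$

Define $W(\bar r,r)$ as "if $(\bar r,r)$ is consistent, then $\Phi_i(\bar r,r)$" when $Y=\emptyset$, and as "$(\bar r,r)$ is consistent and $\Phi_i(\bar r,r)$" otherwise. We claim that (1) is equivalent to
$$\exists f.\;\forall r\in\mathit{Out}(f).\;W(\bar r,r).\tag{2}$$
This is immediate for $Y=\emptyset$. Otherwise all earlier paths end by level $l-1$, so they share with $\pi_i$ only variables in $Y$. If $f$ follows $\bar r$, all of $\mathit{Out}(f)$ is then consistent with $\bar r$, and (1) implies (2). Conversely, let $f$ witness (2), and overwrite it on the prefixes of $\bar r$ so that it follows $\bar r$. By consistency, nothing changes on a prefix of a run in $\mathit{Out}(f)$. So $\mathit{Out}(f)$ is unchanged, and (1) holds.

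Consistency of $r$ with $\bar r$ is checked by an APA with $O(m)$ states, so $W$ has an APA with $n+O(m)$ states. Convert its complement to an NBA and restrict the last component to runs of $\pi_i$. Project away all actions of that component except those of $Y$, determinize, and complement. The resulting DPA $(Q,q_0,\delta,c)$ reads $\bar r$, a state sequence, and a sequence of actions for $Y$. It accepts iff every run of $\pi_i$ with these states and actions satisfies $W$.

The required APA has states $Q\times S$, initial state $(q_0,s_0)$, the colors of $Q$, and transitions
$$\delta'\big((q,s),a\big)=\bigvee_{b\in\mathbb A^Y}\;\bigwedge_{s'}\;\big(\delta(q,(a,s,b)),\,s'\big).$$
Here $s'$ ranges over the successors of $s$ under actions for $\mathit{var}(\pi_i)$ that extend $b$. In the acceptance game on $\bar r$, a strategy of the disjunctive player and the history of $S$-components determine her earlier choices and the state $q$. Her strategies thus correspond to strategies $f$ for $Y$, and the resulting plays are the projections of $\mathit{Out}(f)$. So the APA accepts $\bar r$ iff (2) holds. The size bounds follow from Section 3.

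Starting from the body and applying this step $m$ times gives an APA over a one-letter alphabet. Its acceptance game is a parity game of $2m$-fold exponential size with $(2m-1)$-fold exponentially many colors. It can be solved in $2m$-fold exponential time. ∎

**Complexity.** The HyperATL$^*$ formulas with $m$ strategic quantifiers already give $(2m-1)$-EXPSPACE-hardness (Beutner and Finkbeiner 2023, Theorem 7.1). We do not claim the bound of Theorem 1 for patterns that are not narrow.

### 5.2 The Border for Arbitrary Bodies

Narrowness is not needed for decidability, but sequentiality is.

**Theorem 2.** *Let $P$ be an unrestricted pattern. On ordinary CGSs, $\mathrm{MC}(P)$ is decidable if and only if $P$ is sequential.*

The proof is in Appendix C. Its positive half is a special case of the next theorem.

### 5.3 The Border for Restricted Comparisons

The *graph* $\Gamma$ of a pattern has the variables, paths, and goals as nodes. Each path is adjacent to its variables and to the goals that contain it. A path $\pi$ has level $\mathit{last}(\pi)$, and goals have level $d+1$. Let $\Gamma_l$ be the subgraph induced by the nodes of level at least $l$.

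A *cluster* is a connected component of some $\Gamma_l$, and its level is the least level of its nodes. The clusters of level $d+1$ are the single goals. A cluster $K$ of level $l\le d$ has *quantifier* $Q_l$, and its *children* are the components of $\Gamma_{l+1}$ inside $K$. The *neighbors* of a cluster are the adjacent nodes outside it. They have smaller level, and we call them its *free variables* and *free paths*. The *network* of $K$ is the graph on $K$ and its free variables, with each child contracted to one vertex.

**Definition 3.** Goals are not *hot*. Let $K$ be a cluster of level $l\le d$, and let $C$ be a child of $K$.

- $C$ is a *source* if it is hot or adjacent to a path of level $l$.
- $C$ is *shielded* if deleting at most one path of level $l$ from the network disconnects $C$ from all free variables of $K$.
- $K$ is *hot* if it has a source that is not shielded.

A pattern is *tame* if every hot cluster has the same quantifier as its parent.

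A hot cluster has a free variable and therefore has a parent. Intuitively, a source can compare two words, and a path of level $l$ can pass only one branch on to the outer strategies. A hot cluster can thus inspect outer strategies on two branches and compare the results. This is harmless as long as only quantifiers of its own kind are applied to it.

**Theorem 3.** *Let $P$ be a pattern.*

*(a) If $P$ is tame, then $\mathrm{MC}(P)$ is decidable on ordinary and on action-labeled CGSs. One algorithm works for all tame patterns.*

*(b) If $P$ is not tame, then $\mathrm{MC}(P)$ is undecidable on action-labeled CGSs.*

Part (a) is proved in Appendix A and part (b) in Appendix B.

### 5.4 Examples

**Example 2 (Strategy logic).** Suppose all goals are singletons, as in Boolean-goal strategy logic. In a cluster of level $l$, the only child adjacent to a level-$l$ path $\pi$ is the goal $\{\pi\}$, which is shielded by $\pi$. By induction no cluster is hot.

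**Example 3 (Nash equilibria).** Let $\pi=(x_1,\ldots,x_n)$, and obtain $\pi_i$ by replacing $x_i$ with $y$. Let the LTL formula $\psi_i$ say that agent $i$ does not prefer $\pi_i$ to $\pi$. An equilibrium exists iff $\exists x_1,\ldots,x_n.\forall y.\bigwedge_i\psi_i$. For $n\ge2$ the paths $\pi_i$ overlap, so arbitrary bodies would be undecidable. With the goals $\{\pi,\pi_i\}$ the pattern is tame. At level 2 each goal is shielded by its $\pi_i$, and at level 1 there are no free variables.

**Example 4 (Interacting goals).** Take the prefix $\exists x.\forall z.\exists y$, the paths $\sigma=(x,y)$, $\rho=(y,y)$, $\rho'=(z,z)$, and the goals $\{\sigma\}$ and $\{\rho,\rho'\}$. Neither goal contains overlapping paths. However, the level-3 cluster is adjacent to both $\rho'$ and $x$. The universal level-2 cluster is therefore hot, and the pattern is not tame. So the criterion cannot be checked one goal at a time.

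## 6 Conclusion

Model checking of strategic hyperproperties remains decidable for many formulas that use one strategy on several paths. For prenex formulas with arbitrary bodies, the decidable patterns are exactly the sequential ones, and the narrow ones among them satisfy the bound known for HyperATL$^*_S$. With restricted comparisons, tameness is sufficient, and on action-labeled structures it is necessary. We leave open whether it is always necessary on ordinary CGSs, and what the exact complexity of tame patterns is.

## References

Alur, R.; Henzinger, T. A.; and Kupferman, O. 2002. Alternating-time temporal logic. *J. ACM* 49(5).

Berger, R. 1966. The undecidability of the domino problem. *Mem. AMS* 66.

Berthon, R.; Maubert, B.; Murano, A.; Rubin, S.; and Vardi, M. Y. 2021. Strategy logic with imperfect information. *ACM TOCL* 22(1).

Beutner, R.; and Finkbeiner, B. 2023. HyperATL\*: A logic for hyperproperties in multi-agent systems. *LMCS* 19(2).

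Beutner, R.; and Finkbeiner, B. 2024a. On alternating-time temporal logic, hyperproperties, and strategy sharing. *AAAI*. arXiv:2312.12403.

Beutner, R.; and Finkbeiner, B. 2024b. Hyper strategy logic. *AAMAS*. arXiv:2403.13741.

Beutner, R.; and Finkbeiner, B. 2025. Strategy logic, imperfect information, and hyperproperties. arXiv:2510.03952.

Bruyère, V.; Filiot, E.; Grandmont, C.; and Raskin, J.-F. 2026. An automata-based approach to games with ω-automatic preferences. arXiv:2602.08549.

Bruyère, V.; Grandmont, C.; and Raskin, J.-F. 2025. Games with ω-automatic preference relations. arXiv:2503.04759.

Chatterjee, K.; Henzinger, T. A.; and Piterman, N. 2010. Strategy logic. *Inf. Comput.* 208(6).

Finkbeiner, B.; Hahn, C.; Hofmann, J.; and Tentrup, L. 2020. Realizing ω-regular hyperproperties. *CAV*.

Finkbeiner, B.; Hahn, C.; Lukert, P.; Stenger, M.; and Tentrup, L. 2018. Synthesizing reactive systems from hyperproperties. *CAV*.

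Finkbeiner, B.; and Schewe, S. 2005. Uniform distributed synthesis. *LICS*.

Kupferman, O.; and Vardi, M. Y. 2001. Synthesizing distributed systems. *LICS*.

Mogavero, F.; Murano, A.; Perelli, G.; and Vardi, M. Y. 2014. Reasoning about strategies: On the model-checking problem. *ACM TOCL* 15(4).

Muller, D. E.; and Schupp, P. E. 1995. Simulating alternating tree automata by nondeterministic automata. *TCS* 141.

Piterman, N. 2007. From nondeterministic Büchi and Streett automata to deterministic parity automata. *LMCS* 3(3).

Pnueli, A.; and Rosner, R. 1990. Distributed reactive systems are hard to synthesize. *FOCS*.

Rabin, M. O. 1969. Decidability of second-order theories and automata on infinite trees. *Trans. AMS* 141.

Thomas, W. 1992. Infinite trees and automaton-definable relations over ω-words. *TCS* 103(1).

Thomas, W. 1997. Languages, automata, and logic. *Handbook of Formal Languages*, vol. 3.

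Vardi, M. Y. 1995. Alternating automata and program verification. *LNCS* 1000.

Zielonka, W. 1998. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *TCS* 200.

## Appendix A: Proof of Theorem 3(a)

Fix an action-labeled CGS and view the histories $s_0S^*$ as the full $|S|$-ary tree. We consider properties whose arguments are strategies and infinite words. A strategy is a labeling of the tree. A word $w$ is represented by labeling every node of depth $k$ with $w(k)$.

A property is *regular* if some MSO formula over these labelings defines it. The formula need only be correct when the word arguments are represented in this way. A property is *$\exists$-regular* if it arises from a regular one by existentially quantifying some word arguments, and *$\forall$-regular* is defined dually. All constructions below are effective.

**Lemma 1.** *Let $\pi$ be a path and $Y\subseteq\mathit{var}(\pi)$.*

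1. *Regular properties are closed under Boolean operations and strategy quantifiers. The $\exists$-regular properties are closed under $\land$, $\lor$, and existential quantification of strategies and words.*
2. *"The word $r$ is a run of $\pi$ followed by the strategies of $Y$" is regular.*
3. *An $\exists$-regular property without strategy arguments is $\omega$-regular.*
4. *Every $\omega$-regular property $\theta(r,\bar w)$ is regular. So is the property "some run $r$ of $\pi$ followed by the strategies of $Y$ satisfies $\theta(r,\bar w)$".*

*Proof.* Item 1 is immediate. For item 2, state that some branch carries the states of $r$, and that along this branch the actions of $r$ respect $\kappa$, the binding $\pi$, and the strategies of $Y$.

For item 3, take a nondeterministic parity tree automaton for the underlying regular property. Define an APA that, in state $q$ on letter $a$, disjunctively picks a transition $(q,a,(q_s)_{s\in S})$ and conjunctively moves to all $q_s$. It accepts a word iff the tree automaton accepts the tree representing that word. Then use closure of $\omega$-regular languages under projection.

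For item 4, word arguments can be read along any branch, and MSO can evaluate $\theta$ along a branch. For the second assertion, quantify over a branch and action vectors on it, which together encode $r$. Check the conditions on $r$ and evaluate $\theta$ along that branch. ∎

We define *$K$-properties* for each cluster $K$. Their arguments are strategies for the free variables and words for the free paths of $K$. For a goal, they are the LTL formulas over its paths. If $K$ has level $l\le d$, they have the form $Q_l(X_l\cap K).\,\theta$. Here $\theta$ is a positive Boolean combination of properties of children, with every level-$l$ path instantiated by its play.

**Lemma 2.** *For $1\le l\le d+1$, the formula $Q_lX_l\ldots Q_dX_d.\Psi$ is equivalent to a positive Boolean combination of $K$-properties of components $K$ of $\Gamma_l$, with free paths instantiated by their plays.*

*Proof.* For $l=d+1$, push negations into the LTL formulas. For the step from $l+1$ to $l$, assume $Q_l=\exists$, the other case being dual. Put the combination for $l+1$ in disjunctive normal form, and group each conjunction by the components of $\Gamma_l$. The group of $K$ depends on $X_l$ only through $X_l\cap K$, because a level-$l$ path lies in the same component as its level-$l$ variables. So $\exists X_l$ distributes over the disjunction and over the groups. Groups of components without level-$l$ nodes are unaffected. ∎

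**Lemma 3.** *In a tame pattern, all $K$-properties are regular if $K$ is not hot, and $Q$-regular if $K$ is hot with quantifier $Q$.*

*Proof.* We use induction on clusters. Goals are covered by Lemma 1(4). Let $K$ have level $l\le d$, and assume by duality that $Q_l=\exists$. Hot children are existential by tameness. Every $K$-property is therefore a disjunction of properties
$$\exists(X_l\cap K).\;\bigwedge_{C}\theta_C,\tag{3}$$
where $C$ ranges over the children, and $\theta_C$ is an $\exists$-regular property of the neighbors of $C$ that is regular unless $C$ is hot. By Lemma 1(1,2), property (3) is $\exists$-regular: guess the plays of the level-$l$ paths as words. This settles the case that $K$ is hot. If $K$ has no free variables, (3) is regular by Lemma 1(3,4).

Now suppose $K$ has free variables and is not hot. In its network, merge the free variables into one root. For a level-$l$ path $\pi$, let $B(\pi)$ be the set of other vertices that deleting $\pi$ disconnects from the root. These are the proper descendants of $\pi$ in the dominator tree.

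Let $\pi_1,\ldots,\pi_k$ be the level-$l$ paths of $K$ that lie in no $B(\pi)$, and put $B_i=B(\pi_i)$. The sets $B_i\cup\{\pi_i\}$ are disjoint subtrees of the dominator tree. Vertices of $B_i$ are adjacent only to vertices of $B_i\cup\{\pi_i\}$. Since the network is connected and every source is shielded, every source lies in some $B_i$.

Let $Z_i$ be the set of variables in $B_i$, all of which have level $l$. Let $\bar w$ be the words for the free paths of $K$. Define $\theta_i(r,\bar w)$ to say that $r$ is a run of $\pi_i$ and that there are strategies for $Z_i$ such that

- those for $Z_i\cap\mathit{var}(\pi_i)$ follow $r$, and
- $\theta_C$ holds for all children $C\in B_i$, when $\pi_i$ is instantiated by $r$ and the paths in $B_i$ by their plays.

Every variable adjacent to a path or child in $B_i$ belongs to $Z_i$. Hence $\theta_i$ is $\exists$-regular without strategy arguments, and so it is $\omega$-regular.

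The variables of $Z_i$ are used only by $\pi_i$ and by vertices of $B_i$. The children outside all $B_i$ are not sources, so their $\theta_C$ are regular and mention no level-$l$ path. Consequently, (3) holds iff there are strategies for the remaining level-$l$ variables of $K$ such that

- $\theta_C$ holds for all children outside the $B_i$, and
- for each $i$, some run $r$ of $\pi_i$ followed by the strategies of $\mathit{var}(\pi_i)\setminus Z_i$ satisfies $\theta_i(r,\bar w)$.

This is regular by Lemma 1(1,4). ∎

The components of $\Gamma_1$ have no neighbors and are not hot. Lemmas 2 and 3 thus turn a tame formula into an MSO sentence, which Rabin's theorem decides. ∎

## Appendix B: Proof of Theorem 3(b)

### B.1 Tilings

An instance consists of a finite set $T$ of tiles and a non-empty set $F\subseteq\{(1,0),(0,1)\}\times T\times T$. A *tiling* is a map $f:\mathbb N^2\to T$ with $(e,f(c),f(c+e))\notin F$ for all $c$ and $e$. The existence of a tiling is undecidable (Berger 1966; by compactness the quadrant can be tiled iff the plane can).

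Put $D=\{\alpha,\beta\}\uplus T\uplus F$. For $c=(i,j)$ and $t\in T\cup F$, write $\langle c,t\rangle=\alpha^i\beta^jt^\omega$. We define two relations on $D^\omega$, in which $\sigma,\tau,\tau'$ denote tiles.

- $\mathit{Conflict}(w,w')$ holds if $w=\langle c,\tau\rangle$ and either $w'=\langle c,\tau'\rangle$ with $\tau'\ne\tau$, or $w'=\langle c+e,\tau'\rangle$ with $(e,\tau,\tau')\in F$.
- $\mathit{Refute}(w,w')$ says: if $w=\langle c,(e,\tau,\tau')\rangle$, then either $w'=\langle c,\sigma\rangle$ with $\sigma\ne\tau$, or $w'=\langle c+e,\sigma\rangle$ with $\sigma\ne\tau'$.

Both are LTL-definable, because adding $e$ moves the positions $i$ and $i+j$ by at most one. For $f,f':\mathbb N^2\to T$, the definitions give:

**(T1)** No pair $\langle c,f(c)\rangle,\langle c',f'(c')\rangle$ is in conflict iff $f=f'$ and $f$ is a tiling.

**(T2)** The map $f$ is a tiling iff for every $w$ there is a $c$ with $\mathit{Refute}(w,\langle c,f(c)\rangle)$.

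### B.2 Tree Formulas

We first give the pattern a simpler semantics. Variables range over labelings $D^*\to\Lambda$, for a finite set $\Lambda$, and paths range over branches in $D^\omega$. Block $l$ quantifies all variables *and paths* of level $l$.

The *view* of a path $\pi$ is the word whose $k$th letter consists of the direction $\pi(k)$ and the labels that the variables in $\mathit{var}(\pi)$ give to the node $\pi(0)\cdots\pi(k-1)$. The body of a *tree formula* is a Boolean combination of LTL formulas, each over the views of the paths of one goal.

**Lemma 4.** *Truth of tree formulas of pattern $P$ reduces to $\mathrm{MC}(P)$ on action-labeled CGSs.*

*Proof.* The states are $D\cup\{s_0\}$, so reachable histories are nodes of $D^*$. An action consists of a name in $X$, a label in $\Lambda$, and a proposed direction for each path. For each $\pi$, fix an agent that $\pi$ binds to a variable $z_\pi$ of level $\mathit{last}(\pi)$. If the names in an action vector form the path $\pi$, the next state is that agent's proposal for $\pi$. If they form no path, the next state is $\alpha$. The propositions reveal the action vector.

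A variable $x$ is *honest* if, on the play of every path, the agents bound to $x$ always announce the name $x$. Let $H_\exists$ and $H_\forall$ say that all existential and all universal variables, respectively, are honest. Both are conjunctions of single-path formulas. We replace the body $\Psi$ by
$$H_\exists\land(H_\forall\to\Psi).\tag{4}$$

A strategy induces a labeling. The strategy of $z_\pi$ also induces a branch, obtained by following its proposals for $\pi$. Every choice of labelings and branches of level $l$ is induced by level-$l$ strategies that announce their own names everywhere. If all variables are honest, the play of each path follows the induced branch and displays its view.

Consider the winner of the finite quantifier game of the tree formula. She can read her opponent's strategies as the labelings and branches they induce, and answer with strategies that announce their own names everywhere. She then wins the game for (4), whether or not her opponent is honest. ∎

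We treat labels as tuples of finitely many *fields* and add fresh fields when needed. A property of nodes of level below $l$ is *$l$-definable* if it is equivalent to blocks $l,\ldots,d$ followed by some body. Since vacuous quantifiers can be added, an $l'$-definable property of nodes of level below $l\le l'$ is also $l$-definable. All definability claims below are effective.

**Lemma 5.** *Let $\theta_1,\ldots,\theta_k$ be $(l+1)$-definable. If $Q_l=\exists$, then applying block $l$ to $\bigwedge_i\theta_i$ gives an $l$-definable property. If $Q_l=\forall$, the same holds for $\bigvee_i\theta_i$.*

*Proof.* Let $Q_l=\exists$, and let $\Psi_i$ be a body for $\theta_i$. If $l=d$, use $\bigwedge_i\Psi_i$. Otherwise block $l+1$ is universal. Give one of its variables a fresh field with values in $\{1,\ldots,k\}$, and let $s$ be its value at the root. This value appears in the view of some path. Use the body $\bigwedge_i(s=i\to\Psi_i)$. The other case is dual. ∎

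### B.3 Moving Words through a Cluster

A *register* holds a word in $D^\omega$.

- Each $D$-valued field of a variable is a register of that variable. Its value is the branch that starts at the root and always takes the direction shown in the field.
- The branch of a path is a register of that path.
- Each $D$-valued field of a variable in $\mathit{var}(\pi)$ gives a *side register* of $\pi$. Its value is the word that the field spells along $\pi$.

A field can be given any value, in either role, by making it depend only on depth. The value of a side register is then independent of the branch.

A *test* of a word $w$ against a variable $x$ is an LTL property of $w$ together with the labels of $x$ along the branch $w$. A test of $w$ against a path is an LTL property of $w$ together with the view of the path. Tests are closed under negation. Equality with a register of a node is a test against that node.

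**Lemma 6.** *Let $n,m$ be neighbors, possibly equal, of a cluster $K$ of level $l$, and let $r$ be a register of $n$. Every test of $r$ against $m$ is $l$-definable.*

*Proof.* If $K$ is a goal, then $n$ and $m$ are among its paths, and the test is an admissible body. Otherwise we use induction. As $K$ is connected, there is a *route* $n=n_0,n_1,\ldots,n_k=m$ with $k\ge1$, whose inner nodes are distinct level-$l$ nodes of $K$. Each of its steps either joins two neighbors of one child, or joins a level-$l$ path and one of its variables.

Put $r_0=r$. For an inner node $n_i$, let $r_i$ be its branch if it is a path, and a fresh register if it is a variable. The *transport conditions* are the equalities $r_{i-1}=r_i$ for $0<i<k$, together with the given test applied to $r_{k-1}$ and $m$.

Each condition and its negation is $(l+1)$-definable. For a step through a child this is the induction hypothesis. For a step between a path and one of its variables, the condition is an LTL property of the view of that path.

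Block $l$ can set $r_1,\ldots,r_{k-1}$ arbitrarily. If $Q_l=\exists$, apply Lemma 5 to the conjunction of the conditions. If $Q_l=\forall$, apply it to the disjunction of the negated equalities and the test. In both cases the result is equivalent to the test of $r$ against $m$. ∎

A cluster of level $l$ *joins* its free variables $a$ and $b$, possibly equal, if
$$\exists w,w'\in D^\omega.\;R(w,w')\land\chi(w,a)\land\chi'(w',b)\tag{5}$$
is $l$-definable for all LTL relations $R$ and all tests $\chi,\chi'$.

**Lemma 7.** *Let $K$ be a hot existential cluster in which every hot proper subcluster has the quantifier of its parent. For every free variable $a$ of $K$, there is a free variable $b$ such that $K$ joins $a$ and $b$.*

*Proof.* We use induction. Let $K$ have level $l$, and let $C$ be an unshielded source. In the network, give the level-$l$ paths capacity one and everything else infinite capacity. Treat the free variables as sinks. By the max-flow min-cut theorem, $C$ admits a flow of value two.

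Start with a unit flow from $C$ to $a$, which exists because $K$ is connected, and augment it by one unit. Augmentation does not decrease the flow absorbed by a sink. Decomposing the flow gives two routes out of $C$ that share no level-$l$ path. One ends in $a$ and the other in some free variable $b_0$.

Suppose level-$l$ neighbors of $C$ have registers $r,r'$ that come from fresh fields of level-$l$ variables, and that $R(r,r')$ is $(l+1)$-definable. We then transport $r$ through $C$ and along the first route to the test $\chi$, and $r'$ along the second route to $\chi'$. The transport conditions are $(l+1)$-definable as in Lemma 6. Block $l$ can set all the registers involved independently, because the fields are fresh and no branch is used twice. Lemma 5, applied to these conditions and $R(r,r')$, shows that $K$ joins $a$ and $b_0$.

*Case 1: $C$ is adjacent to a level-$l$ path $\rho$.* Two fresh fields of a level-$l$ variable of $\rho$ give side registers $r,r'$. The condition $R(r,r')$ is an LTL property of the view of $\rho$, so the preceding paragraph applies.

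*Case 2: $C$ is adjacent to no level-$l$ path.* Then $C$ is hot, and hence existential. As $K$ is connected, $C$ has a free variable $a'$ of level $l$. By induction, $C$ joins $a'$ and some $b'$. Let $r$ be a fresh register of $a'$.

If $b'$ has level $l$, let $r'$ be a fresh register of $b'$. Then $R(r,r')$ is an instance of (5) for $C$, with equality tests, and the same paragraph applies.

Otherwise $b'$ is a free variable of $K$. The condition $\exists w'.\,R(r,w')\land\chi'(w',b')$ is an instance of (5) for $C$. Conjoin it with the conditions that transport $r$ along the first route to the test $\chi$. By Lemma 5, $K$ joins $a$ and $b'$. ∎

### B.4 The Reduction

Let $P$ be a pattern that is not tame. Choose an inclusion-minimal hot cluster $K$ whose parent has the opposite quantifier. Negating formulas swaps all quantifiers and preserves undecidability, so we may assume that $K$ is existential. Let $j$ be the level of its parent. All neighbors of $K$ have level at most $j$, and some neighbor $n$ has level exactly $j$.

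Let $a=n$ if $n$ is a variable, and otherwise let $a$ be any free variable of $K$. By Lemma 7, $K$ joins $a$ and some $b$. Give each variable $x$ a $T$-valued field, and let $f_x(i,k)$ be its value at $\alpha^i\beta^k$. Let $\mathit{on}(w,x)$ be the test "$w=\langle c,f_x(c)\rangle$ for some $c$". In each case below, the outer quantifiers that are not mentioned are vacuous.

*Both $a$ and $b$ are universal.* Use (5) with $R=\mathit{Conflict}$ and $\chi=\chi'=\mathit{on}$. By (T1), the resulting tree formula holds iff there is no tiling.

*One of $a,b$ is existential and $n$ is a variable.* Then $a=n$ is universal, so $b$ is existential and has level below $j$. Use (5) with $R=\mathit{Refute}$ and $\chi'=\mathit{on}$, and let $\chi$ be equality with a fresh register of $a$. The tree formula is equivalent to
$$\exists b.\,\forall w.\,\exists w'.\;\mathit{Refute}(w,w')\land\mathit{on}(w',b).$$
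By (T2), it holds iff there is a tiling.

*Some $x\in\{a,b\}$ is existential and $n$ is a path.* Then $x$ has level below $j$. Give $n$ two side registers $r,r'$, using fresh fields of one of its level-$j$ variables. By Lemmas 5 and 6, applying the universal block $j$ to
$$\neg\mathit{Conflict}(r,r')\lor\neg\mathit{on}(r,x)\lor\neg\mathit{on}(r',x)$$
gives a $j$-definable property. By (T1), it says that $f_x$ is a tiling. The tree formula thus holds iff there is a tiling.

Which case applies depends only on $P$. Lemma 4 completes the proof. ∎

## Appendix C: Proof of Theorem 2

### C.1 Sequential Patterns

In an unrestricted pattern, the clusters are $\Gamma_1,\ldots,\Gamma_{d+1}$. Suppose the pattern is sequential. We show by downward induction that no $\Gamma_l$ is hot.

If no path has level $l$, the only child $\Gamma_{l+1}$ is not a source. Otherwise let $\rho$ be a path of level $l$. A path $\pi$ of $\Gamma_l$ that uses a free variable satisfies $\mathit{first}(\pi)<l\le\mathit{last}(\pi)$. It must have level $l$, since it would otherwise overlap $\rho$. There is at most one such path, since two would overlap. Hence the child is shielded. So the pattern is tame, and Theorem 3(a) applies.

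### C.2 Overlapping Paths

**Lemma 8.** *Up to swapping $\exists$ and $\forall$, a pattern that is not sequential contains one of the following.*

- *(A) Distinct paths $\pi,\pi'$, universal variables $x,x'$ of one level, and existential variables $y,y'$ of the next level, with $x,y\in\mathit{var}(\pi)$ and $x',y'\in\mathit{var}(\pi')$.*
- *(B) Variables $x,u,y$ of increasing levels, quantified $\exists\forall\exists$, with $x,y\in\mathit{var}(\pi)$ and $u\in\mathit{var}(\pi')$, where $\pi'\ne\pi$.*
- *(C) Variables $x,u,z,y$ of increasing levels, quantified $\exists\forall\exists\forall$, with $x,y\in\mathit{var}(\pi)$, $u\in\mathit{var}(\pi')$, and $z\in\mathit{var}(\pi'')$, where $\pi',\pi''\ne\pi$.*

*Proof.* Suppose first that, for some path $\pi$, a level $j$ strictly between $\mathit{first}(\pi)$ and $\mathit{last}(\pi)$ contains a variable of another path. Let $i<j<k$ be the nearest levels on either side that contain variables of $\pi$. Every level strictly between $i$ and $k$ contains a variable of a path other than $\pi$. Assume $Q_i=\exists$. If $Q_k=\exists$, levels $i,i+1,k$ give (B). Otherwise $k\ge i+3$, and levels $i,i+1,i+2,k$ give (C).

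If there are no such $\pi$ and $j$, two overlapping paths must have the same first level $i$ and the same last level $k>i$. A variable strictly between these levels would belong to a path different from at least one of the two, which we have excluded. So $k=i+1$, which gives (A). ∎

Given a tiling instance as in Appendix B.1, we construct an ordinary CGS whose propositions identify its states. In the first step each agent announces a variable name, and all later states remember the vector of names. If this vector is one of the paths from Lemma 8, the play continues in a separate arena for that path. Otherwise it stays in a sink.

We wrap the body as in (4), where honesty now concerns only the first action. This restricts every quantifier to strategies that announce their own name. Distinct paths then have distinct histories after the first step, so a shared strategy acts independently on each of them.

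A *writing arena* has a *navigator* and a *labeler*. They are variables of its path and act through agents bound to them. The other agents are ignored. The navigator writes $\alpha$'s, then $\beta$'s, and may at any point stop. When it stops, the letter proposed by the labeler in that step is written and repeated forever. Apart from the names, the state records only the last letter written.

A labeler that proposes tiles thus determines a map $f:\mathbb N^2\to T$, and every map arises in this way. The navigator can write any word $\langle c,f(c)\rangle$ or never stop. Writing starts at the same time in all arenas, and we identify each path with the word it writes.

*Case (A).* On $\pi$, let $y$ navigate and $x$ propose tiles. On $\pi'$, let $y'$ navigate and $x'$ propose tiles. The body is $\mathit{Conflict}(\pi,\pi')$. By (T1), the formula holds iff there is no tiling.

*Case (B).* On $\pi$, let $y$ navigate and $x$ propose tiles. On $\pi'$, let $u$ both navigate and propose letters from $F$. The body says that $\pi$ stops and $\mathit{Refute}(\pi',\pi)$ holds. By (T2), the formula holds iff there is a tiling.

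*Case (C).* Use the arenas of (B), and let $z$ choose a bit that is stored in the state. If $\pi''\ne\pi'$, this happens at once in the arena of $\pi''$. If $\pi''=\pi'$, it happens in the step after the navigator stops. The body says: if $\pi'=\langle c,(e,\tau,\tau')\rangle$, and $\pi$ stops at $c$ when the bit is $0$ and at $c+e$ when it is $1$, then $\mathit{Refute}(\pi',\pi)$ holds.

Suppose $x$ describes a tiling. Whichever constraint $u$ writes, $z$ can select a cell whose tile differs from the forbidden one, and the body then holds for every $y$. If $x$ does not describe a tiling, $u$ writes a violated constraint and $y$ goes to the selected cell, which falsifies the body. So the formula holds iff there is a tiling.

In every case $\mathrm{MC}(P)$ is undecidable on ordinary CGSs. ∎
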